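# Free normalising constants and the range of a Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Poisson transform allows the normalising constants of an unnormalised Markov model to be treated as free parameters at no statistical cost. In practice it is approximated by a logistic regression on $m$ reference points, and we ask what free constants cost then. The answer depends on the *range* $R_n$, the number of distinct states visited in $n$ steps. In bounded exponential families the error is at most of order $n^{-1/2}+\mathbb{E}R_n/m$. This order is exact unless the reference points are both few and poorly chosen. Both statements hold for every Markov chain, with no stationarity, mixing or recurrence assumption. We also identify the leading bias, which is a sum over the visited states. For spatial chains on $\mathbb{Z}^d$ this gives a statistical form of Pólya's theorem. The rate is $n^{-1/2}$ on the line and exactly $1/\log n$ in the plane, and in higher dimensions the estimator is inconsistent for almost every reference kernel in the model. A one-step correction restores the rate $n^{-1/2}$ for every chain.

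---

An unnormalised Markov model has one unknown normalising constant for each state that the chain visits. Barthelmé and Chopin (2015) showed that these constants can be made into free parameters. Maximising their Poisson transform over the model parameter $\theta$ and an unrestricted normalising function $\chi$ returns the maximum likelihood estimator exactly. They also showed that the transform is the limit of a logistic regression that separates the data from simulated reference points. They observed that this approximation, unlike the transform itself, can overfit $\chi$.

For which chains does the overfitting matter? A chain on a finite space returns to each state many times, and its constants are learnt accurately. A chain with a transition density never returns, and each constant is fitted to a single datapoint. Between these extremes lie random walks, chains on growing sets of graphs or words, and models with heavy-tailed covariates. There the trajectory itself decides how many constants there are and how much data each one receives.

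In Section 2 we show that each visited state contributes a bias of the same order, however often it is visited. The main tool is a coupling which shows that visit counts are nearly ancillary in any Markov chain. Section 3 removes the bias. Section 4 applies the results to spatial Markov chains, for which the plane is the critical case.

## 1 Relation to earlier work

The logistic approximation is the noise-contrastive estimator of Gutmann and Hyvärinen (2012). For IID data, where there is a single constant, its asymptotics were completed by Riou-Durand and Chopin (2018). Mnih and Teh (2012) introduced one constant per context in conditional models. Ma and Collins (2018) proved asymptotic normality for IID contexts in a fixed finite set, and found in simulations that accuracy degrades as this set grows. They also analysed a ranking criterion in which the constants cancel. These papers allow more general energy functions than we do, but their theory keeps the number of constants fixed.

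The bias is an incidental parameter effect (Neyman and Scott, 1948). It is well known in stratified logistic regression (Breslow, 1981), and our term $b(x)$ is the usual profile-score bias (McCullagh and Tibshirani, 1990). For panels, the bias is of the order of the number of parameters per observation (Hahn and Newey, 2004; Fernández-Val and Weidner, 2018). That theory takes the strata and their sizes as given. Here both are determined by the responses, and a single step may decide whether a state is ever seen again.

We therefore need limit theorems for randomly stopped sums. Anscombe's (1952) theorem requires the number of terms to be asymptotically deterministic. Results for null recurrent chains (Höpfner, Jacod and Ladelli, 1990; Karlsen and Tjøstheim, 2001) concern a fixed chain under recurrence assumptions. Proposition 6 below holds uniformly over all chains, states and horizons, which is what allows us to sum over the range.

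## 2 The cost of free constants

### 2.1 Background

At time $t$ we have a *context* $x_t$ and observe $y_t\sim p_{\theta^\star}(\cdot|x_t)$, where

$$p_\theta(dy|x)=\exp\{\theta^\top S(x,y)+\chi_\theta(x)\}\,q(dy|x)$$

and $\chi_\theta$ normalises the kernel. All spaces are standard Borel. The first context is fixed, and $x_{t+1}$ is drawn given $(x_t,y_t)$ from an arbitrary fixed kernel. Taking $x_{t+1}=y_t$ gives a Markov model. Higher-order chains and IID covariates are also covered.

Set $u_{t0}=y_t$. Given the whole chain, draw independent reference points $u_{t1},\dots,u_{tk}$ from $q(\cdot|x_t)$, making $m=kn$ in all. The labels are $z_0=1$ and $z_j=0$ for $j\ge1$. We fit the logistic regression with log-odds

$$\theta^\top S(x_t,u_{tj})+\chi(x_t)-\log k ,$$

leaving $\chi$ unrestricted, and write $\hat\theta$ for the estimate. If no maximiser exists we set $|\hat\theta-\theta^\star|=\infty$. Let

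$$\mathcal V_n=\{x_1,\dots,x_n\},\qquad R_n=\#\mathcal V_n,\qquad N_x=\#\{t\le n:x_t=x\}.$$

When $R_n=n$, $\hat\theta$ is the "fully parametric" estimator of Barthelmé and Chopin.

The reference kernel is the member $\theta=0$ of the model, as in both of their examples. Any other member $p_\psi$ is covered by replacing $\theta$ with $\theta-\psi$. We assume throughout:

**(A)** For some $K$, we have $|S|\le K$ and $0<|\theta^\star|\le K$, and for every $x$ the eigenvalues of $\operatorname{Var}_{q(\cdot|x)}S(x,\cdot)$ are at least $1/K$.

Positive constants $c,C$ depend only on $K$ unless we say otherwise.

### 2.2 The order of the error

**Theorem 1.** *For every chain and all $n,k\ge1$,*

$$\mathbb{E}\min(1,|\hat\theta-\theta^\star|)\le C\Big(\frac1{\sqrt n}+|\theta^\star|\frac{\mathbb{E}R_n}{m}\Big).$$

*There is $c_0=c_0(K)>0$ such that the reverse inequality, with $c$ in place of $C$, holds whenever $|\theta^\star|^2\le c_0k$. For such a fixed $k$, $\hat\theta$ is consistent if and only if $R_n/n\to0$ in probability.*

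*Proof.* See Appendix B.1. ∎

The condition $|\theta^\star|^2\le c_0k$ holds for all large $k$. It also holds for every $k$ when the reference is close enough to the truth.

As a first example, IID contexts with Zipf probabilities of order $i^{-1/\beta}$, $0<\beta<1$, have $\mathbb{E}R_n\asymp\sum_i\min(1,ni^{-1/\beta})\asymp n^\beta$. For fixed $k$ satisfying the condition, the rate $n^{-1/2}$ therefore survives exactly when $\beta\le1/2$.

### 2.3 The bias term

Fix a context $x$ and drop it from the notation. Write $p=p_{\theta^\star}(\cdot|x)$, and let $\rho=dp/d(p+kq)$ be the true class probability. Define a number $\kappa$ and a probability measure $\omega$ by

$$\kappa\,\omega=(1-\rho)\,p=k\rho\,q=\rho(1-\rho)(p+kq).\tag{2.1}$$

Put

$$\bar S=S-\mathbb{E}_\omega S,\qquad I(x)=\kappa\operatorname{Var}_\omega S,\qquad b(x)=\operatorname{Cov}_\omega(\rho,S).$$

Evaluating these at $x_t$, define

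$$\xi_t=\sum_{j=0}^k\{z_j-\rho(u_{tj})\}\bar S(u_{tj}),\qquad M_n=\sum_{t=1}^n\xi_t,\qquad J_n=\sum_{t=1}^nI(x_t).$$

By (2.1), the $\xi_t$ are martingale differences with conditional variance $I(x_t)$.

Under (A), the quantities $k\rho$, $1-\rho$, $\kappa$ and $d\omega/dq$ lie in $[c,C]$. Moreover $\rho$ is an increasing function of $\theta^{\star\top}S$, with slope of order $1/k$. Hence $|\xi_t|\le C$, the eigenvalues of $I(x)$ lie in $[c,C]$, and

$$|b(x)|\le C|\theta^\star|/k,\qquad \theta^{\star\top}b(x)\ge c|\theta^\star|^2/k.\tag{2.2}$$

Let $F_n(l)$ be the number of contexts in $\mathcal V_n$ with $N_x\le l$.

**Theorem 2.** *Let $n\to\infty$. Suppose either that $k\to\infty$, or that $k$ is fixed and $\mathbb{E}F_n(l)=o(\mathbb{E}R_n)$ for every $l$. Then*

$$\hat\theta-\theta^\star=J_n^{-1}\Big\{M_n+\sum_{x\in\mathcal V_n}b(x)\Big\}+o_P\Big(\frac1{\sqrt n}+\frac{\mathbb{E}R_n}{m}\Big).$$

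*Proof.* See Appendix B.2. ∎

No relation between $k$ and $\theta^\star$ is needed here. Each context is counted once in the sum, whatever its number of visits. By (2.2) the contributions cannot cancel, and on every trajectory

$$\Big|J_n^{-1}\sum_{x\in\mathcal V_n}b(x)\Big|\asymp|\theta^\star|R_n/m.\tag{2.3}$$

This tells us how many reference points are needed to recover the maximum likelihood estimator $\hat\theta_{\rm ML}$.

**Corollary 3.** *Let $k\to\infty$, and suppose that $R_n/\mathbb{E}R_n$ does not tend to zero in probability along any subsequence. Then $\sqrt n(\hat\theta-\hat\theta_{\rm ML})\to0$ in probability if and only if $m/(\sqrt n\,\mathbb{E}R_n)\to\infty$.*

*Proof.* The difference between $\xi_t$ and the likelihood score $S(x_t,y_t)-\mathbb{E}_pS$ is centred with variance $O(1/k)$, and $I(x)=\operatorname{Var}_pS+O(1/k)$. The log-likelihood is concave, with curvature of order $n$ near $\theta^\star$ and third derivatives $O(n)$. Hence $\hat\theta_{\rm ML}-\theta^\star=J_n^{-1}M_n+o_P(n^{-1/2})$. Now apply Theorem 2 and (2.3). ∎

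### 2.4 Visit counts in an arbitrary chain

The proofs rest on three facts about the steps taken from a given context. By a *step* we mean $(u_{t0},\dots,u_{tk},x_{t+1})$. After a context is first visited, the path is a concatenation of IID excursions from it, up to the first infinite excursion if there is one. Its visit count is therefore a renewal count.

**Lemma 4.** *Let $(X_i,\tau_i)$ be IID, with $\mathbb{E}X_i=0$ and $\tau_i\in\{1,2,\dots,\infty\}$. For $h\ge1$ let*

$$N=\min\{j:\tau_1+\dots+\tau_j\ge h\},\qquad L=\mathbb{E}N,\qquad T=X_1+\dots+X_N.$$

*Then $\mathbb{P}(N\le a)\le a/L$ for all $a>0$. For $s\ge1$, there is $C_s$ depending only on $s$ such that*

$$\mathbb{E}|T/\sqrt N|^s\le C_s(\mathbb{E}|X_1|^{2s})^{1/2}.$$

*Proof.* For an integer $a\ge1$ we have $\mathbb{P}(N>ja)\le\mathbb{P}(N>a)^j$. Summing gives $L\le a/\mathbb{P}(N\le a)$.

Together with Markov's inequality, this shows that the event $E_l=\{2^l\le N<2^{l+1}\}$ has probability at most $\min(2^{l+1}/L,\,L/2^l)$. So $\sum_l\mathbb{P}(E_l)^{1/2}$ is bounded by an absolute constant. The Cauchy–Schwarz, Doob and Marcinkiewicz–Zygmund inequalities give

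$$\mathbb{E}\big[|T/\sqrt N|^s;E_l\big]\le C_s(\mathbb{E}|X_1|^{2s})^{1/2}\,\mathbb{P}(E_l)^{1/2}.$$

Sum over $l$. ∎

The next lemma shows that a small change at one context has a small effect on all visit counts, however long the chain runs.

**Lemma 5.** *Let $\mathbb{P}$ and $\mathbb{P}'$ be two chains with the same starting point. Suppose their step laws differ at one context only, where the log density ratio is bounded in absolute value by $\epsilon$. For any $n$ and any measurable $\lambda\ge0$, the sum $A=\sum_{t\le n}\lambda(x_t)$ satisfies*

$$|\mathbb{E}e^{-A}-\mathbb{E}'e^{-A}|\le2\epsilon.$$

*Proof.* Generate under $\mathbb{P}$ the path up to the first visit to that context, and an infinite IID sequence of excursions from it. Keep the initial segment. Keep each excursion independently, with probability $e^{-\epsilon}$ times the density ratio of its first step. This is rejection sampling, so the kept pieces form a path with law $\mathbb{P}'$. Let $A'$ be its sum.

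Given the generated pieces, each of the first $n$ steps of the original path is kept with probability at least $1-2\epsilon$. A kept step occurs no later in the new path than in the old one. So the kept part $A_0$ of $A$ satisfies $A_0\le A'$, and its conditional mean is at least $(1-2\epsilon)A$. By concavity, $1-e^{-A_0}\ge(A_0/A)(1-e^{-A})$ when $A>0$. Therefore

$$\mathbb{E}(1-e^{-A'})\ge(1-2\epsilon)\,\mathbb{E}(1-e^{-A}).$$

Exchanging the two chains gives the other inequality. ∎

**Proposition 6.** *Consider any sequence of chains, indexed by $\ell\to\infty$, each with its own starting point, horizon and pair of distinct contexts. For $i=1,2$, let $N_i$ count the visits to the $i$th context. Let $T_i$ be the sum over these visits of a centred, uniformly bounded vector function of the step, whose covariance tends to $\Gamma_i$. Suppose that*

$$(N_i/\ell,\;T_i/\sqrt\ell)_{i=1,2}\Rightarrow(A_i,G_i)_{i=1,2}.$$

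*Then, given $(A_1,A_2)$, the $G_i$ are independent with laws $\mathcal N(0,A_i\Gamma_i)$.*

*Proof.* Fix vectors $v_1,v_2$. Tilt the step law at the $i$th context by $\exp(v_i^\top X/\sqrt\ell)$, where $X$ is the function being summed. By Lemma 5, applied twice, the Laplace transform of $(N_1,N_2)/\ell$ changes by $O(\ell^{-1/2})$. This vector therefore has the same limit law under the tilted chain.

The likelihood ratio up to the horizon is

$$\Lambda_v=\exp\sum_i\Big\{v_i^\top T_i/\sqrt\ell-\frac{N_i}{\ell}\big(\tfrac12v_i^\top\Gamma_iv_i+o(1)\big)\Big\}.$$

Let $f$ be continuous with compact support. Where $f(N_1/\ell,N_2/\ell)\ne0$, $\Lambda_v^2$ is at most a constant times $\Lambda_{2v}$. So $f\Lambda_v$ is bounded in $L^2$, and we may pass to the limit:

$$\mathbb{E}\Big[f(A_1,A_2)\exp\sum_i\big\{v_i^\top G_i-\tfrac12A_iv_i^\top\Gamma_iv_i\big\}\Big]=\mathbb{E}f(A_1,A_2).$$

This identifies the conditional moment generating function of $(G_1,G_2)$. ∎

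## 3 A practical correction

One way to avoid the bias is the ranking estimator $\tilde\theta$ studied by Ma and Collins (2018). With $w=e^{\theta^\top S(x_t,\cdot)}$, it maximises

$$\sum_t\log\frac{w(y_t)}{\sum_{j=0}^kw(u_{tj})}.$$

This gives up some information. The ranking score is $S(x_t,y_t)$ minus its conditional expectation given the unordered $k+1$ points. The score $\xi_t$ is $S(x_t,y_t)$ minus another symmetric function of those points. The ranking information is therefore at most $\operatorname{Var}\xi_t=I(x_t)$.

We can recover the difference without further simulation. The bias arises from a product of two estimation errors, so we compute the two factors from separate reference points. This is the double sample splitting of Newey and Robins (2018). It works here because the reference points, unlike the data, do not affect the visit counts.

Suppose step $t$ is the $i$th visit to its context. If $i\le2$, set $\hat\xi_t(\theta)=0$. Otherwise let $q^o$ and $q^e$ be the empirical laws of the reference points drawn at the earlier odd-numbered and even-numbered visits to that context. Define

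$$\hat\rho=\frac{w}{w+k\,q^o(w)},\qquad \phi=\frac{1-\hat\rho}{q^o(w)}\Big\{S-\frac{q^o(\hat\rho S)}{q^o(\hat\rho)}\Big\},$$

$$\hat\xi_t(\theta)=q^e(w)\,\phi(y_t)-\frac1k\sum_{j=1}^kw(u_{tj})\,\phi(u_{tj}).$$

Let $H(\theta)$ be minus the Hessian of the logistic log-likelihood after maximisation over $\chi$, and set

$$\check\theta=\tilde\theta+H(\tilde\theta)^{-1}\sum_t\hat\xi_t(\tilde\theta).$$

**Theorem 7.** *Fix $k\ge1$. For every chain, $\check\theta-\theta^\star=O_P(n^{-1/2})$. If $R_n/n\to0$ in probability, however slowly, then*

$$\check\theta-\theta^\star=J_n^{-1}M_n+o_P(n^{-1/2}).$$

*Proof.* See Appendix B.3. ∎

## 4 Applications to spatial chains

In this section $k\ge1$ is fixed and $x_{t+1}=y_t\in\mathbb{Z}^d$. The kernel $q(\cdot|x)$ is uniform on $x+\mathcal A$, where $\mathcal A$ is a finite symmetric set containing $0$ and the unit vectors.

### 4.1 A toy example

Let $S(x,y)$ be an even function of $y-x$. The chain is then a symmetric random walk, with some step covariance $\Sigma$, and $I$ and $b$ do not depend on $x$.

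**Corollary 8.** *If $d=1$, then*

$$\sqrt n(\hat\theta-\theta^\star)\Rightarrow G+\sqrt\Sigma\,\Big(\max_{[0,1]}B-\min_{[0,1]}B\Big)\,I^{-1}b,$$

*where $G\sim\mathcal N(0,I^{-1})$ and $B$ is an independent standard Brownian motion. If $d=2$, then*

$$(\log n)(\hat\theta-\theta^\star)\to2\pi\sqrt{\det\Sigma}\;I^{-1}b\ne0\quad\text{in probability}.$$

*In both cases $\sqrt n(\check\theta-\theta^\star)\Rightarrow\mathcal N(0,I^{-1})$.*

*Proof.* See Appendix C. ∎

For a numerical illustration, take the planar walk that either stays put or moves to one of its four neighbours. Let $S=\mathbf 1\{y\ne x\}$ and $k=1$, and suppose that the walk moves half of the time. Then $\theta^\star=-\log4$, $I=4/41$ and $I^{-1}b=-30/41$.

The leading error of $\hat\theta$ is $-15\pi/(41\log n)$. At $n=10^6$ this term equals $-0.083$, while the nominal standard error is $0.0032$. The corrected estimator has asymptotic variance $41/4$, against $50/4$ for ranking.

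### 4.2 Walks in a landscape

Barthelmé and Chopin model eye movements with an energy made of a spatial term and an interaction term. We consider a lattice version,

$$\theta^{\star\top}S(x,y)=s(y)+r(x,y),$$

where $s$ and $r$ are bounded and $r$ is symmetric. They need not be smooth, periodic or stationary. The reference points may be drawn from any member $p_\psi$ of the model with $\psi\ne\theta^\star$.

**Theorem 9.**

1. *If $d=1$, then $\hat\theta-\theta^\star=O_P(n^{-1/2})$. Theorem 2 applies, and its bias term is of exact order $n^{-1/2}$ in probability.*
2. *If $d=2$, then $|\hat\theta-\theta^\star|\log n$ and its reciprocal are bounded in probability.*
3. *If $d\ge3$, then $\hat\theta$ is inconsistent for every $\psi\neq\theta^\star$ close enough to $\theta^\star$, and for Lebesgue-almost every $\psi$.*

*Proof.* See Appendix C. ∎

For almost every reference in the model, then, the logistic approximation is consistent exactly when the walk is recurrent. The exact Poisson transform has rate $n^{-1/2}$ in every dimension.

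## 5 Discussion

Once the Poisson transform is replaced by logistic regression, each free normalising constant adds a bias of order $1/m$. Consistency depends on whether the range is small compared with $m$. The bias is negligible beside the sampling error only when the range is small compared with $m/\sqrt n$.

We have treated bounded exponential families with an unpenalised normalising function. A smoothing penalty shares information between contexts and is not covered by our results. We expect the range to be replaced there by an effective dimension of the visited set. We have also not determined whether the lower bound of Theorem 1 holds for every chain without the condition $|\theta^\star|^2\le c_0k$.

## A Derivatives of the profile likelihood

Write $\delta=|\theta^\star|$. The *block* of a context $x$ consists of the $N_x(k+1)$ points drawn there. For given $\theta$, let $a$ denote the fitted class probabilities after maximisation over $\chi$. They sum to $N_x$ over the block.

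The profile log-likelihood is concave. Its gradient at $\theta^\star$ is

$$U_n=\sum(z-a)S=M_n+\sum_{x\in\mathcal V_n}V_x,\qquad V_x=\sum_{\text{block}}(\rho-a)\bar S,$$

and its curvature is given by

$$v^\top H(\theta)v=\sum_x\min_{\mu\in\mathbb{R}}\sum_{\text{block}}a(1-a)(v^\top S-\mu)^2.\tag{A.1}$$

### A.1 From the score to the estimator

Since $\sum a=n$, we have $|U_n|\le Cn$, and $\|H(\theta)\|\le Cn$ for all $\theta$. Hence, always,

$$|U_n|\le Cn\min(1,|\hat\theta-\theta^\star|).\tag{A.2}$$

Now let $|\theta-\theta^\star|\le1$. Within a block the fitted log-odds differ by at most $C$ and the probabilities average $1/(k+1)$, so $a(1-a)\ge c/k$. Thus $H(\theta)\succeq c\sum_t\hat C_t$, where $\hat C_t$ is the sample covariance of the $k+1$ feature vectors at step $t$.

The matrices $\hat C_t$ are bounded, and by (A) their conditional means have eigenvalues at least $c$. By Chebyshev's inequality for martingales, outside an event of probability at most $C/n$, $H$ has eigenvalues at least $cn$ on the whole ball. Outside that event, concavity gives

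$$\min(1,|\hat\theta-\theta^\star|)\le C|U_n|/n.\tag{A.3}$$

### A.2 Expansion of one block

Put $\dot\rho=\rho(1-\rho)$ and $\ddot\rho=\dot\rho(1-2\rho)$. The vector function

$$g=(\rho/\delta,\ \dot\rho/\delta,\ \dot\rho\bar S,\ \ddot\rho\bar S)$$

has oscillation at most $C/k$. Let $X_t$ be $\sum_jg(u_{tj})$ minus its conditional mean.

For a context visited $N$ times, let $T=(T_1,T_2,T_3,T_4)$ be the sum of the $X_t$ over its visits. Split it as $T=T^d+T^r$, the contributions of the data and of the reference points. Each $X_t$ is a sum of $k+1$ independent centred terms of size $O(1/k)$. Conditionally on the history at the first visit, Lemma 4 gives

$$\|T/\sqrt N\|_s\le C_sk^{-1/2},\qquad\|T^d/\sqrt N\|_s\le C_sk^{-1}\qquad(s\ge1).\tag{A.4}$$

To sum such conditional bounds over $\mathcal V_n$, we list the contexts in order of first visit. This multiplies the bound by $\mathbb{E}R_n$.

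By (2.1), the block sums are

$$\sum\rho=N+\delta T_1,\quad\sum\dot\rho=N\kappa+\delta T_2,\quad\sum\dot\rho\bar S=T_3,\quad\sum\ddot\rho\bar S=-2N\kappa b+T_4.$$

At $\theta^\star$ we have $\operatorname{logit}a=\operatorname{logit}\rho+\Delta$ on the block. Here $|\Delta|\le C$, because the $a$ average $1/(k+1)$. Let $e=|T|/N\le C$. The equation $\sum(a-\rho)=-\delta T_1$ and the mean value theorem give $|\Delta|\le C\delta e$. Taylor's formula then gives

$$\Delta=-\frac{\delta T_1}{N\kappa}+O(\delta^2e^2),\qquad V_x=-\Delta T_3+\Delta^2\big(N\kappa b-\tfrac12T_4\big)+O(N|\Delta|^3).$$

Therefore

$$V_x=\frac{Q_x(T)}N+O\Big(\frac{\delta^2|T|^3}{N^2}\Big),\qquad Q_x(T)=\frac{\delta T_1T_3+\delta^2T_1^2\,b}{\kappa}.\tag{A.5}$$

In particular $|V_x|\le C\delta|T|^2/N$.

From (2.1) we also obtain

$$\mathbb{E}_p\rho=1-\kappa,\quad\mathbb{E}_q\rho=\kappa/k,\quad\mathbb{E}_p\dot\rho\bar S=\kappa b,\quad\mathbb{E}_q\dot\rho\bar S=-\kappa b/k.$$

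For the sums over a single step, these yield

$$\operatorname{Var}\Big(\sum_j\rho\Big)=\kappa-\kappa^2(1+1/k),\qquad\operatorname{Cov}\Big(\sum_j\rho,\sum_j\dot\rho\bar S\Big)=\kappa^2(1+1/k)\,b.$$

Hence

$$\mathbb{E}[Q_x(X_t)\mid x_t=x]=b(x).\tag{A.6}$$

### A.3 The Hessian

Since $N|\Delta|\le C|T|$, a block contributes $\sum\dot\rho\bar S\bar S^\top+O(|T|)$ to $H(\theta^\star)$. The leading terms add up to $J_n$ plus a martingale with bounded increments. By (A.4) and Cauchy–Schwarz, the errors have total expectation at most $Cn(\mathbb{E}R_n/m)^{1/2}$.

Moving from $\theta^\star$ to $\theta$ changes each fitted log-odds by at most $2K|\theta-\theta^\star|$. It therefore changes (A.1) by a factor between $e^{-2K|\theta-\theta^\star|}$ and $e^{2K|\theta-\theta^\star|}$. So if $\mathbb{E}R_n/m\to0$, then

$$H(\theta)=J_n+o_P(n)\quad\text{uniformly on shrinking neighbourhoods of }\theta^\star.\tag{A.7}$$

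## B Proofs of the general results

### B.1 The order of the error (Theorem 1)

By (A.4) and (A.5),

$$\mathbb{E}\sum_x|V_x|\le C\delta\,\mathbb{E}R_n/k.\tag{B.1}$$

Also $\mathbb{E}|M_n|\asymp\sqrt n$, since $\mathbb{E}|M_n|^2\asymp n$ and $\mathbb{E}|M_n|^4\le Cn^2$. The upper bound follows from (A.3).

For the lower bound, condition on the history at the first visit to $x$, and put $\eta=\theta^{\star\top}\bar S$. By (2.2),

$$\theta^{\star\top}Q_x(T)\ge\kappa^{-1}\alpha\beta,$$

where $\alpha$ and $\beta$ are the centred block sums of $\rho$ and $\dot\rho\eta$. Split each into its data and reference parts. Given the chain, the reference points are independent, so the cross terms in $\mathbb{E}[\alpha\beta/N]$ vanish.

With $\bar\rho=\mathbb{E}_q\rho$, the reference term equals

$$k\operatorname{Cov}_q(\rho,\dot\rho\eta)=\kappa\,\mathbb{E}_\omega[(\rho-\bar\rho)(1-\rho)\eta]=\kappa(1-\bar\rho)\,\theta^{\star\top}b-\kappa\,\mathbb{E}_\omega[(\rho-\bar\rho)^2\eta].$$

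This is at least $c\delta^2/k-C\delta^3/k^2$.

For the data term, use $\alpha^d\beta^d\ge\alpha^d(\beta^d-\alpha^d)$. The increments of $\alpha^d$ are $O(\delta/k)$. As a function of $\eta$, $\dot\rho\eta-\rho$ has derivative $\ddot\rho\eta$, so the increments of $\beta^d-\alpha^d$ are $O(\delta^2/k)$. By Lemma 4, the data term is at least $-C\delta^3/k^2$.

Adding the remainder in (A.5), the conditional mean of $\theta^{\star\top}V_x$ is at least $c\delta^2/k-C\delta^3/k^{3/2}$. If $\delta^2\le c_0k$ with $c_0$ small enough, we conclude that

$$|\mathbb{E}U_n|\ge c\delta\,\mathbb{E}R_n/k.\tag{B.2}$$

By (B.1) we also have $\mathbb{E}|U_n|\ge c\sqrt n-C\delta\,\mathbb{E}R_n/k$. A suitable convex combination of the two bounds gives $\mathbb{E}|U_n|\ge c(\sqrt n+\delta\,\mathbb{E}R_n/k)$. Now apply (A.2). ∎

### B.2 The bias term (Theorem 2)

In both cases $\mathbb{E}R_n/m\to0$. For fixed $k$ this follows from $R_n\le F_n(l)+n/l$. By Theorem 1, (A.7) and (B.1), it suffices to prove

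$$\mathbb{E}\Big|\sum_x\{V_x-b(x)\}\Big|=o(\sqrt n+\mathbb{E}R_n/k).\tag{B.3}$$

**The case $k\to\infty$.** By (A.4) and (A.5), replacing $V_x$ with $Q_x(T^r)/N$ costs $O(k^{-3/2})$ per context in expectation. Given the chain, the new terms are independent. They have variance $O(k^{-2})$ and, by (A.6), mean $b(x)+O(k^{-2})$. The left side of (B.3) is thus $O(k^{-3/2}\mathbb{E}R_n+\sqrt n/k)$, as required.

**The case of fixed $k$.** Let $L_x$ be the conditional expectation of $N_x$ at the first visit to $x$, and let

$$W_x=Q_x(T)/N-b(x).$$

For $\ell$ a power of two, *class* $\ell$ consists of the visited contexts with $\ell\le L_x<2\ell$. Membership is known at the first visit. So the first visits to the successive members of a class are stopping times.

*Step 1: two members of a high class are nearly uncorrelated.* Let $W$ and $W'$ belong to the $i$th and $j$th members of class $\ell$, where $i<j$. A member that does not exist is given the value zero. Let $\mathcal F$ and $\mathcal F'$ be the histories at their first visits. We claim that

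$$|\mathbb{E}[W^\top W'\mid\mathcal F]|\le\varepsilon(\ell),\tag{B.4}$$

where $\varepsilon(\ell)\downarrow0$ does not depend on $n$, $i$ or $j$.

Multiply $W$ by a continuous $[0,1]$-valued cutoff in $(N/\ell,T/\sqrt\ell)$ to obtain $\tilde W$. Choose the cutoff with compact support away from $N/\ell=0$, and equal to one when $1/M\le N/\ell\le M$ and $|T|\le M\sqrt\ell$. By Lemma 4, Markov's inequality and Wald's identity, it differs from one with conditional probability $O(1/M)$. The conditional fourth moments of $W$ and $W'$ are bounded by (A.4). So replacing $W$ with $\tilde W$ in (B.4) costs $O(M^{-1/4})$.

It remains to show that, for fixed $M$, $\mathbb{E}[\tilde W^\top W'\mid\mathcal F']\to0$ uniformly as $\ell\to\infty$. Suppose not. Choose a sequence of classes, horizons and histories along which it stays away from zero, and restart the chain at the first visit to the second context.

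The future visit counts of both contexts have mean at most $2\ell$. Hence the future counts divided by $\ell$, and the future sums divided by $\sqrt\ell$, are tight. Pass to a subsequence along which they converge in law, and along which the step covariances and the coefficients of the two quadratic forms converge. The products $\tilde W^\top W'$ are uniformly integrable.

If the rescaled count and sum already accumulated at the first context are unbounded, then $\tilde W\to0$ in probability along a subsequence, a contradiction. Otherwise we may assume that they converge. In the notation of Proposition 6, the limit of $\tilde W$ is then a function of $(A_1,G_1)$. By Lemma 4, $A_2>0$ almost surely. By Proposition 6 and (A.6), the limit of $W'$ has mean zero given $(A_1,A_2,G_1)$. This is again a contradiction, and (B.4) follows.

*Step 2: summing over the high classes.* Fix a power of two $\ell_0$ and an integer $D$. Divide each class $\ell\ge\ell_0$ into consecutive batches of $D$ members. Given the history at the start of a batch, the sum of its $W_x$ has second moment at most $CD+\varepsilon(\ell_0)D^2$. There are at most $R_n/D+1+\log_2n$ non-empty batches. Hence

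$$\mathbb{E}\Big|\sum_{L_x\ge\ell_0}W_x\Big|\le\{C/D+\varepsilon(\ell_0)\}^{1/2}\,\{\mathbb{E}R_n+D(1+\log_2n)\}.$$

Lemma 4 gives $\mathbb{E}N^{-1}\le2L^{-1/2}$. By (A.4), the remainders in (A.5) for these contexts therefore contribute at most $C\ell_0^{-1/4}\mathbb{E}R_n$.

*Step 3: the low classes.* A context with $L_x<\ell_0$ has $N_x\le2\ell_0$ with conditional probability at least $1/2$. Such contexts contribute at most $C\,\mathbb{E}F_n(2\ell_0)=o(\mathbb{E}R_n)$.

Divide the three bounds by $\sqrt n+\mathbb{E}R_n$. Letting $n\to\infty$, and then $D,\ell_0\to\infty$, proves (B.3). ∎

### B.3 The correction (Theorem 7)

Here constants may depend on $k$. The ranking criterion is concave, and its score at $\theta^\star$ is a martingale with bounded increments. Minus its Hessian dominates $c\sum_t\hat C_t$ when $|\theta-\theta^\star|\le1$. As in Appendix A.1, $\tilde\theta-\theta^\star=O_P(n^{-1/2})$.

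Let $\xi_t(\theta)$ be given by the formula for $\hat\xi_t(\theta)$ with $q^o$ and $q^e$ replaced by $q$, at every visit. Then $\xi_t(\theta^\star)=\xi_t$, and $\xi_t(\theta)$ is centred under $p_\theta$. Differentiating the latter identity shows that $\nabla\xi_t(\theta^\star)$ has conditional mean $-\mathbb{E}_p[(1-\rho)\bar SS^\top]=-I(x_t)$.

Near $\theta^\star$ all denominators are bounded below, so $\hat\xi_t$ has bounded first and second derivatives. At $\theta^\star$, the differences $\hat\xi_t-\xi_t$ and $\nabla\hat\xi_t-\nabla\xi_t$ are bounded by a constant times the errors of finitely many empirical averages of fixed bounded functions. At an $i$th visit, given the chain, they are therefore $O(i^{-1/2})$ in $L^2$.

The conditional mean of $\hat\xi_t(\theta^\star)$ given the past is

$$d_t=\{q^e(w)-q(w)\}\,p(\phi),$$

with $d_t=0$ for $i\le2$. Given the chain, the two factors are independent and the first is centred. Both are $O(i^{-1/2})$ in $L^2$, since $p(\phi)=0$ when $q^o=q$. So, given the chain, the sums of $d_t$ over different contexts are independent and centred, with $L^2$ norms $O(\log N_x)$.

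The terms $\hat\xi_t(\theta^\star)-\xi_t-d_t$ are martingale differences. Combining the two parts,

$$\mathbb{E}\Big|\sum_t\hat\xi_t(\theta^\star)-M_n\Big|^2\le C\,\mathbb{E}\sum_x(1+\log N_x)^2\le C\,\mathbb{E}\sum_x\sqrt{N_x}\le C\sqrt{n\,\mathbb{E}R_n}.$$

This is always $O(n)$, so $\sum_t\hat\xi_t(\tilde\theta)=O_P(\sqrt n)$. The lower bound on $H$ in Appendix A.1 gives the first claim.

If $R_n/n\to0$ in probability, the bound is $o(n)$, and likewise $\sum_t\nabla\hat\xi_t(\theta^\star)=-J_n+o_P(n)$. Thus

$$\sum_t\hat\xi_t(\tilde\theta)=M_n-J_n(\tilde\theta-\theta^\star)+o_P(\sqrt n).$$

The second claim follows from (A.7). ∎

## C Proofs for the applications

Constants may now depend on the model and on $k$.

### C.1 The size of the range

The chains of Section 4 are reversible. Their conductances $e^{s(x)+s(y)+r(x,y)}$, for $y-x\in\mathcal A$, include loops and lie between two positive constants. For such walks, the Gaussian estimates of Delmotte (1999) give

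$$\mathbb{P}(x_t=x\mid x_1=x)\asymp t^{-d/2},\quad\text{uniformly in }x\text{ and }t\ge1.$$

Put $\gamma_n=\sum_{t\le n}t^{-d/2}$. Counting the visits to $\mathcal V_n$ up to times $n$ and $2n$ gives $n\le C\gamma_n\mathbb{E}R_n$ and $2n\ge c\gamma_n\mathbb{E}R_n$. Also $n^2\le R_n\sum_xN_x^2$ and $\mathbb{E}\sum_xN_x^2\le Cn\gamma_n$. Therefore

$$\mathbb{E}R_n\asymp n/\gamma_n,\qquad\mathbb{P}(R_n<\epsilon n/\gamma_n)\le C\epsilon.\tag{C.1}$$

### C.2 Landscapes (Theorem 9)

Let $d\le2$, so that $\gamma_h\to\infty$. Applying Lemma 4 to the sites first visited by time $n-h$ gives

$$\mathbb{E}F_n(l)\le h+Cl\,\mathbb{E}R_n/\gamma_h.$$

Since $\mathbb{E}R_n\to\infty$ and $h$ is arbitrary, Theorem 2 applies. Parts 1 and 2 follow from (2.3) and (C.1), with $\gamma_n\asymp\sqrt n$ and $\gamma_n\asymp\log n$ respectively.

Let $d\ge3$. Then $\mathbb{E}R_n\asymp n$, and Theorem 1 gives inconsistency for $\psi\ne\theta^\star$ near $\theta^\star$. The return probabilities are bounded away from one. So, given that $x$ is visited, $N_x$ has geometric tails uniformly in $x$ and $n$.

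Fix an open ball around $\theta^\star$, and on it let $\Phi_n(\psi)=\mathbb{E}U_n/n$. The law of the chain does not depend on $\psi$. We extend $\Phi_n$ to complex $\psi$ with real part in the ball and $|\operatorname{Im}\psi|<\epsilon$.

Divide the equation for a block's intercept by $N_x$. The resulting function of $\psi$ and the intercept is holomorphic and uniformly bounded in a fixed strip. At real solutions, its derivative in the intercept is at least $c$. By the implicit function theorem, for some $\epsilon$ common to all blocks, the block's score extends holomorphically and is $O(N_x)$.

The complex weights $p_\psi(\cdot|x)$ have total absolute mass at most $e^{C\epsilon}$. Averaging each block over its own reference points therefore gives

$$|\Phi_n(\psi)|\le\frac Cn\,\mathbb{E}\sum_xN_xe^{C\epsilon kN_x}.$$

For small $\epsilon$ this is bounded uniformly in $n$.

By Montel's theorem, a subsequence of $\Phi_n$ converges to a holomorphic function $\Phi$. By (B.2), $\Phi(\psi)\ne0$ for real $\psi\ne\theta^\star$ near $\theta^\star$. Its real zeros thus form a null set. By (A.2), consistency at $\psi$ forces $\Phi(\psi)=0$. The ball was arbitrary, so part 3 follows. ∎

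### C.3 The toy example (Corollary 8)

By Appendix C.2, Theorem 2 applies. It reads

$$\hat\theta-\theta^\star=I^{-1}(M_n+R_nb)/n+o_P(1/\gamma_n).$$

For $d=2$, the law of large numbers for the range of a centred planar walk with bounded steps generating $\mathbb{Z}^2$ states that $R_n\log n/n\to2\pi\sqrt{\det\Sigma}$ in probability (Dvoretzky and Erdős, 1951; Jain and Pruitt, 1972). The limit in the corollary is non-zero by (2.2).

For $d=1$, each site between $\min_tx_t$ and $\max_tx_t$ is within a bounded distance of a visited site. From there it is missed during the next $h$ steps with probability at most $\epsilon_h$, where $\epsilon_h\to0$ by recurrence. The expected number of unvisited sites in this interval is therefore at most $C(h+\epsilon_h\mathbb{E}R_n)$. Hence

$$R_n=\max_tx_t-\min_tx_t+o_P(\sqrt n).$$

The pairs $(\xi_t,\,y_t-x_t)$ are IID, and their two components are uncorrelated because $S$ is even. Donsker's theorem gives the stated limit. The claim about $\check\theta$ follows from Theorem 7. ∎
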